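\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\val}{\bm{\alpha}}
\newcommand{\vbe}{\bm{\beta}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{Optimal horizon-free bounds for online load balancing with release times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Horizon-free online load balancing}
\institute{}
\maketitle

\begin{abstract}
We study adversarial online load balancing when tasks arrive over time.
The learner splits each task among $K$ servers before seeing their loads,
and the servers work off their backlogs between arrivals. The cost is the
maximum flow time, which equals the makespan if all tasks arrive together.
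Suppose that some fixed allocation has cost at most $B$. We give a
deterministic algorithm with cost $(3-2/K)B+o(B)$, for any number of rounds
and with no spare capacity or extra speed. We also prove that no algorithm
guarantees less than $(3-2/K)B$. If $B$ is unknown, every ratio above $3$ is
achievable, and $3$ is the best constant valid for all $K$. For a general
normalized monotone norm we determine the optimal ratio within a factor of
$3$. It is $\Theta(K^{1/p})$ for $L_p$-norm.
\end{abstract}

\section{Introduction}
Online load balancing is a repeated game on $K\ge2$ servers. In round
$t=1,\dots,T$, (i) the learner splits a task according to a distribution
$\val_t$, and (ii) the environment reveals loads $\bm l_t\in[0,1]^K$, so that
server $i$ receives $\alpha_{t,i}l_{t,i}$ units of work. The usual cost is the
makespan $\max_i\sum_t\alpha_{t,i}l_{t,i}$, and the benchmark is the best
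fixed distribution in hindsight.

The makespan describes a batch of tasks that are all present at time zero.
In a running system, task $t$ has a release time $r_t$ and the servers keep
working between releases. The makespan then becomes the \emph{maximum flow
time} $F$, the largest backlog that any server ever has. Let $F^*$ be its
value for the best fixed distribution. Now $F^*$ may stay bounded forever, so
a regret bound that grows with $T$ eventually says nothing. We therefore ask:
\begin{quote}
If some fixed allocation keeps every backlog below $B$, what can the learner
guarantee, independently of $T$?
\end{quote}
It is not obvious that the answer is finite. The system may run exactly at
capacity, and then work that is wasted while learning is never made up.

Even-Dar et al.~\cite{ekmm} introduced the makespan game and obtained regret
$O(\sqrt T\ln K)$. Rakhlin et al.~\cite{rst} showed nonconstructively that
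$O(\sqrt{T\ln K})$ is possible. Liu, Hatano and Takimoto~\cite{lht}, whose
paper is our starting point, attained this bound in polynomial time. They
extended their reduction to monotone norms, and asked for lower bounds and for
efficient algorithms for general norms. Kwon~\cite{kwon} gave explicit bounds
for $L_p$-norms, and stochastic loads are treated in~\cite{emm}. These papers
have no release times, and their bounds grow with $T$.

Our assumption on the fixed allocation is a burstiness condition at rate one,
in the spirit of adversarial queueing theory~\cite{bkrsw}. The closest work on
learning in adversarial queues concerns queue length regret that is sublinear
in the horizon~\cite{ks,lm}, or stability given spare capacity~\cite{hgh}; see
also the survey~\cite{wx}. In competitive analysis, tasks are indivisible,
processing times are seen in advance, and the benchmark is the best schedule.
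There the ratio for maximum flow time is constant on related
machines~\cite{bc} and $\Omega(K)$ on unrelated machines~\cite{abfgk}.

We answer the question above, including the leading constant. The
contributions are as follows.
\begin{itemize}
\item Given $B\ge F^*$, a deterministic algorithm achieves, for all $T$,
\[
 F\le(3-2/K)B+O(K^{1/3}B^{11/12}+K^4).
\]
With no prior knowledge, it is possible to achieve
$F\le(3+\varepsilon)F^*+O_\varepsilon(K^4)$
(Corollaries~\ref{cor:known} and~\ref{cor:unknown}).
\item For every $K\ge2$ and $B>0$, no algorithm guarantees less than
$(3-2/K)B$, even if it is randomized and knows $B$ and $T$
(Theorem~\ref{thm:lower}).
\item For every monotone norm in which the coordinate vectors have norm one,
the optimal horizon-free ratio lies between $\norm\one$ and $3\norm\one$. A
single algorithm serves all these norms at once (Corollary~\ref{cor:norms}).
\end{itemize}
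The ratio drops to $1$ if the learner sees $\bm l_t$ in advance
(Remark~\ref{rem:look}), or if an additive $O(\sqrt T)$ is allowed
(Remark~\ref{rem:finite}). Thus $3-2/K$ is the exact price of learning over an
unbounded horizon. The same number is the competitive ratio of FIFO on
identical machines~\cite{bcm}, but there it is caused by indivisibility. Here
it is one plus the largest projection constant of a hyperplane in
$L_\infty$-norm.

Section~2 defines the problem and collects two tools. Section~3 presents and
analyzes the algorithm. Section~4 proves the lower bounds.

\section{Preliminaries}
Let $\Delta(K)$ be the probability simplex, $\one$ the all-ones vector, and
$\one_i$ the $i$-th coordinate vector. The product $\odot$, the positive part
$(\cdot)_+$, minima and inequalities of vectors are taken coordinatewise. For
a set $J$ of servers, $\bm x(J)=\sum_{j\in J}x_j$. A norm is \emph{monotone}
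if it is nondecreasing in the absolute value of each coordinate, and
\emph{normalized} if $\norm{\one_i}=1$ for all $i$. Such a norm satisfies
$\norm{\bm x}_\infty\le\norm{\bm x}\le\norm{\bm x}_1$.

\subsection{Online load balancing with release times}
An instance consists of release times $r_1\le\dots\le r_T$ and loads
$\bm l_1,\dots,\bm l_T\in[0,1]^K$. In round $t$ the learner sees $r_t$,
chooses $\val_t\in\Delta(K)$, and then sees $\bm l_t$. Each server processes
its work in order of arrival at unit speed. With $\bm Q_0=\bm0$ and $r_0=r_1$,
the backlogs just before and just after round $t$ are
\[
 \bm Q_t^-=\bigl(\bm Q_{t-1}-(r_t-r_{t-1})\one\bigr)_+,\qquad
 \bm Q_t=\bm Q_t^-+\val_t\odot\bm l_t .
\]
We use the same recursion for nonnegative shares that do not sum to one. For
a fixed vector of shares $\vbe\in[0,1]^K$ we write $\bm q_t^-(\vbe)$ and
$\bm q_t(\vbe)$. Their $i$-th coordinates depend only on $\beta_i$. Define
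\[
 F=\max_t\norm{\bm Q_t}_\infty,\qquad
 F^*=\min_{\val\in\Delta(K)}\max_t\norm{\bm q_t(\val)}_\infty,
\]
and let $\val^*$ attain the minimum. If all release times are equal, then
$F-F^*$ is the regret of~\cite{ekmm,lht}. An algorithm has \emph{horizon-free
ratio} $\rho$ if $F-\rho F^*$ is bounded above uniformly over all $T$ and all
instances on $K$ servers. Replacing $\norm\cdot_\infty$ gives the
corresponding notions for other norms.

Unrolling the recursion gives Lindley's formula~\cite{lindley},
\begin{equation}\label{eq:lindley}
 Q_{t,i}=\max_{s\le t}\Bigl(\sum_{v=s}^t\alpha_{v,i}l_{v,i}-(r_t-r_s)\Bigr).
\end{equation}
So backlogs are continuous, nondecreasing, convex and subadditive in the
sequence of shares. Extra work of total size $W$ raises a backlog by at most
$W$. Since a server completes at most one unit of work per unit of time,
\begin{equation}\label{eq:work}
 \beta_i\sum_{v=s}^t l_{v,i}\le r_t-r_s+q_{t,i}(\vbe)-q^-_{s,i}(\vbe).
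\end{equation}
Finally, for two backlog vectors $\bm V$ and $\bm q$, the \emph{excess}
$(V_i-q_i)_+$ cannot increase while no work is added to $V_i$.

\begin{remark}\label{rem:look}
A learner who sees $\bm l_t$ first can minimize
$\norm{\val_t\odot\bm l_t}_\infty$. By Cauchy--Schwarz the minimum,
$(\sum_j1/l_{t,j})^{-1}$, is at most $\sum_j(\alpha_j^*)^2l_{t,j}$. Then
\eqref{eq:lindley} and \eqref{eq:work} give $F\le F^*$.
\end{remark}

\subsection{Changing the share of one server}
A relative change $d$ in a share acts like a drift of speed $d$, however the
loads fluctuate.

\begin{lemma}\label{lem:drift}
Consider one server. Let $q$ be its backlog under a fixed share $\beta$, and
suppose that $q\le2B$ through round $t$. Let $V$ be its backlog under shares
that are at most $(1+d)\beta$ in rounds $s,\dots,t$, where $d\ge-1$. With
$e=(V_s^--q_s^-)_+$,
\[
 V_t-q_t\le\bigl(e+d(r_t-r_s)\bigr)_++2|d|B .
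\]
\end{lemma}
\begin{proof}
For $s\le v\le t$ let $X_v=(1+d)\beta\sum_{n=v}^tl_n-(r_t-r_v)$. Then
$V_t\le\max\{V_s^-+X_s,\ \max_{v>s}X_v\}$. By \eqref{eq:work},
$X_v\le q_t-q_v^-+d(r_t-r_v)+2|d|B$. It remains to note that $e+d(r_t-r_s)$ and
$d(r_t-r_v)$ are both at most $(e+d(r_t-r_s))_+$. \qed
\end{proof}

\subsection{Projections onto a hyperplane}
The next lemma is the source of the constant. Its vector $\bm x$ comes from
the minimal projection $\bm z\mapsto\bm z-\ip{\bm w}{\bm z}\bm x$ of Blatter
and Cheney~\cite{blatter}, and the bound $2-2/K$ goes back to
Bohnenblust~\cite{bohn}. We prove the form that we need.

\begin{lemma}\label{lem:proj}
For every $\bm w\in\Delta(K)$ there is $\bm x\in[0,3]^K$ with
$\ip{\bm w}{\bm x}=1$ such that, for all $B>0$, $\bm z\in[0,B]^K$ and $j$,
\begin{gather}
 0\le B(1-x_jw_j)+x_j\ip{\bm w}{\bm z}-z_j\le(2-2/K)B,\label{eq:proj1}\\
 \sum_iw_i\bigl(\ip{\bm w}{\bm z}-z_i\bigr)_+\le B\sum_iw_i(1-x_iw_i).
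 \label{eq:proj2}
\end{gather}
\end{lemma}
\begin{proof}
If some $w_i\ge1/2$, let $\bm x=\one_i/w_i$. Otherwise let $x_j=c/(1-2w_j)$,
where $1/c=\sum_jw_j/(1-2w_j)$. Jensen's inequality gives $c\le1-2/K$, and
$x_j\le\min\{1/w_j,1/(1-2w_j)\}\le3$. In both cases $\ip{\bm w}{\bm x}=1$ and
$x_j(1-2w_j)\le1-2/K$ for all $j$. The middle expression in \eqref{eq:proj1}
equals
\[
 (1-x_jw_j)(B-z_j)+x_j\sum_{i\ne j}w_iz_i,
\]
which lies between $0$ and $B(1+x_j(1-2w_j))$.

The left side of \eqref{eq:proj2} also equals
$\sum_iw_i(z_i-\ip{\bm w}{\bm z})_+$. A coordinate of largest weight
contributes zero to one of these two sums, so both are at most
$B(1-\max_iw_i)$. Finally, $\sum_ix_iw_i^2\le\max_iw_i$. \qed
\end{proof}

\section{Main result}
The environment can answer any change of the allocation by loading the
servers whose share has just increased. To keep the total damage finite, the
learner must react more and more slowly. Our algorithm first balances the
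backlogs in every round. Once the history determines $\val^*$ accurately, it
rebalances only across long blocks of time. Servers with very small shares
cannot wait that long, and are controlled by a separate rule.

The algorithm has parameters $B$ and $\eta$. Up to and including
Theorem~\ref{thm:upper} we assume
\begin{equation}\label{eq:assume}
 F^*<B,\qquad 0<\eta\le\bar\eta,\qquad B\ge K^4\eta^{-12},
\end{equation}
and we put $\delta=C_0\eta$. The absolute constant $C_0$ is chosen large
enough, and then the absolute constant $\bar\eta\le1/C_0$ is chosen small
enough. Terms $O(\cdot)$ may have either sign. In the analysis they hide
absolute constants that depend on neither choice.

\subsection{Epochs and comparators with spare capacity}
For $M\ge0$, the largest share of server $i$ that has so far kept its backlog
within $M$ is
\[
 u_{t,i}(M)=\max\{a\in[0,1]: q_{v,i}(a)\le M\text{ for all }v<t\}.
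\]
By \eqref{eq:lindley} it is the minimum of $1$ and the ratios
$(M+r_v-r_s)/\sum_{n=s}^vl_{n,i}$, over $s\le v<t$ with nonzero denominator.
It is known before round $t$, nonincreasing in $t$ and nondecreasing in $M$.
We have $\val^*\le\bm u_t(F^*)\le\bm u_t(B)$. Since $F^*<B$ and some
$\alpha_i^*<1$, continuity shows that the \emph{slack}
$\norm{\bm u_t(B)}_1-1$ is positive. For $k\ge0$ let
\[
 \eta_k=2^{-k}\eta,\quad \mu_k=\frac{\eta_k^3}{K^2},\quad
 \sigma_k=\eta_k^4\mu_k^2,\quad \zeta_k=\eta_k\sigma_{k+1},\quad
 \tau_k=\frac{\eta_k\mu_kB}{\sigma_k}.
\]
Then $\sigma_{k+1}=2^{-10}\sigma_k$, and
\begin{equation}\label{eq:param}
 1/\zeta_0\le2^{10}\eta B,\qquad B/\tau_k\le\eta_k,\qquad
 B^2/\tau_k=2^{10}\eta_k\cdot\tau_k\zeta_k .
\end{equation}
\emph{Epoch $0$} consists of the rounds with slack above $\sigma_1$, and it
contains round $1$. For $k\ge1$, \emph{epoch $k$} consists of the rounds with
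slack in $(\sigma_{k+1},\sigma_k]$. The epochs are consecutive intervals of
rounds, some possibly empty.

The key observation is that uncertainty about $\val^*$ implies spare capacity.
In each epoch we may compare the learner with a vector that processes slightly
more than the whole task.

\begin{lemma}\label{lem:pad}
Let $t$ be the last round of epoch $k$. There is a vector $\vbe$ with
$\val^*\le\vbe\le\bm u_t(B)$ and $\norm\vbe_1=1+\zeta_k$ such that
\[
 \bm0\le\bm q(\vbe)-\bm q(\val^*)\le2\eta_kB\one
\]
at all moments before round $t+1$.
\end{lemma}
\begin{proof}
Let $\bm u=\bm u_t(B)$, $\theta=\zeta_k/(\norm{\bm u}_1-1)\le\eta_k$ and
$\vbe=(1-\theta)\val^*+\theta\bm u$. Before round $t+1$ we have
$\bm q(\bm u)\le(B+1)\one\le2B\one$. The claim follows from monotonicity and
convexity. \qed
\end{proof}
We call $\vbe$ the \emph{comparator} of the epoch. It is used only in the
analysis.

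\subsection{The initial epoch}
In epoch $0$ we use a smoothed version of the least loaded machine rule
(cf.~\cite{emm}), with $\kappa=\zeta_0$:
\begin{equation}\label{eq:soft}
 \val_t=\argmin_{\val\in\Delta(K)}
 \Bigl(\ip{\val}{\bm Q_t^-}+\frac{\norm\val_2^2}{2\kappa}\Bigr).
\end{equation}

\begin{lemma}\label{lem:soft}
Suppose that \eqref{eq:soft} is used in rounds $1,\dots,t$ with
$0<\kappa\le1$. Then there is $s\le t$ such that, for all
$\bm p\in\Delta(K)$,
\[
 \norm{\bm Q_t}_\infty\le(1+\kappa)\sum_ip_i^2\sum_{v=s}^tl_{v,i}
 -(r_t-r_s)+7/\kappa .
\]
\end{lemma}
\begin{proof}
The minimizer has the form $\alpha_i=\kappa(\nu-Q_i^-)_+$, where
$\nu\le\min_iQ_i^-+1/\kappa$. So only servers within $1/\kappa$ of the smallest
backlog receive work. By induction, any two backlogs always differ by at most
$1/\kappa+1$.

Let $H(\bm Q)$ be the minimum value in \eqref{eq:soft} as a function of the
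backlog vector. Its gradient is the minimizer, which is the Euclidean
projection of $-\kappa\bm Q$ onto $\Delta(K)$ and hence is $\kappa$-Lipschitz.
Put $\Psi(\bm Q)=2\ip{\bm p}{\bm Q}-H(\bm Q)$. A task increases $\Psi$ by at
most
\[
 \sum_i(2p_i-\alpha_i)\alpha_il_i+\frac\kappa2\sum_i\alpha_i^2l_i^2
 \le\sum_i\Bigl(2p_i\alpha_i-\bigl(1-\tfrac\kappa2\bigr)\alpha_i^2\Bigr)l_i
 \le(1+\kappa)\sum_ip_i^2l_i .
\]
While all servers are busy, $\Psi$ decreases at unit speed. Let $s\le t$ be the
last round with $\min_iQ_{s,i}^-=0$. Then all servers are busy from $r_s$ to
$r_t$, and $\Psi(\bm Q_s^-)\le2/\kappa+2$. Moreover,
$\Psi(\bm Q_t)\ge\min_iQ_{t,i}-1/(2\kappa)\ge
\norm{\bm Q_t}_\infty-3/(2\kappa)-1$. Combining these bounds proves the lemma.
\qed
\end{proof}

Take $\bm p=\vbe/(1+\zeta_0)$, where $\vbe$ is the comparator of epoch $0$. By
\eqref{eq:work}, the lemma gives
$\norm{\bm Q_t}_\infty\le\ip{\bm p}{\bm q_t(\vbe)}+7/\zeta_0$. By
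Lemma~\ref{lem:pad} and \eqref{eq:param},
\begin{equation}\label{eq:epoch0}
 \norm{\bm Q_t}_\infty\le\ip{\val^*}{\bm q_t(\val^*)}+O(\eta B)
 \qquad\text{throughout epoch }0.
\end{equation}

\begin{remark}\label{rem:finite}
Using \eqref{eq:soft} in all rounds with $\kappa=T^{-1/2}$, and taking
$\bm p=\val^*$, gives $F\le F^*+8\sqrt T$ on every instance.
\end{remark}

\subsection{The later epochs}
Fix an epoch $k\ge1$, and drop the index $k$ from $\mu,\sigma,\zeta,\tau$. Let
$\bar{\bm u}$ be the value of $\bm u_t(B)$ in its first round. The servers in
$J=\{j:\bar u_j\ge\mu\}$ are \emph{large} and the others are \emph{small}. Put
$\pi_j=\bar u_j/\bar{\bm u}(J)$ on $J$, and $\pi_j=0$ elsewhere.

For the analysis, let $\vbe$ be the comparator and $b=\vbe(J)$. Put
$p_j=\beta_j/b$ on $J$, and $p_j=0$ elsewhere. From
$\val^*\le\vbe\le\bar{\bm u}$, $\norm{\bar{\bm u}-\val^*}_1\le\sigma$ and
$\bar{\bm u}(J^c)\le K\mu$ we get $1/2\le b\le2$ and, for $j\in J$,
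\begin{equation}\label{eq:close}
 \frac{\pi_j}{p_j}=1+O\Bigl(\frac\sigma\mu\Bigr),\qquad
 \pi_j\le2\alpha_j^*,\qquad
 \norm{\vpi-\val^*}_1+\norm{\bm p-\val^*}_1=O(\eta_k).
\end{equation}

The algorithm computes \emph{regular shares} $\tilde\val_t$ of total at most
one, and plays
\begin{equation}\label{eq:play}
 \val_t=\tilde\val_t+(1-\norm{\tilde\val_t}_1)\vpi .
\end{equation}
The work caused by the second term is called \emph{overhead}. Let $\bm V$
denote the backlogs generated by the regular shares alone, starting from round
$1$, with $\tilde\val_t=\val_t$ in epoch $0$.

\paragraph{Blocks and targets.}
The epoch is divided into blocks. A block that starts in round $s$ contains
the rounds $t\ge s$ of the epoch with $r_t<r_s+\tau$. At its start we compute a
level $m$ and a target $\bm y$ with $\ip\vpi{\bm y}=m$:
\begin{equation}\label{eq:target}
 m=\ip\vpi{\bm V_s^-},\qquad
 \bm y=\bm o+\frac{m-\ip\vpi{\bm o}}{\ip\vpi{\bm x}}\,\bm x .
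\end{equation}
The vectors $\bm x$ and $\bm o$ are the same in all epochs. There are two
versions, and for each we also fix numbers $A$ and $\rho$ for the analysis.
\begin{description}
\item[Version I.] Let $\bm w$ be the vector $\vpi$ of the first nonempty epoch
after epoch $0$. Take $\bm x$ from Lemma~\ref{lem:proj}, and let
$o_j=B(1-x_jw_j)+\delta B$. Put $A=B$ and $\rho=3-2/K$.
\item[Version II.] Let $\bm x=\one$ and $\bm o=(F^*+\delta B)\one$. Then
$\bm y=m\one$, so the algorithm does not need to know $F^*$. Put $A=F^*$ and
$\rho=3$.
\end{description}

\paragraph{Small servers.}
We use a cap $M_t\le B$. In Version~I, $M_t=B$. In Version~II, let $M$ be the
least nonnegative integer multiple of $\eta B$ that is at least every level
$m$ computed so far, including that of the current block, and that satisfies
$\norm{\bm u_t(M)}_1\ge1$. Then $M_t=\min\{M,B\}$. For a small server $i$, let
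$a_{t,i}$ be $u_{t,i}(M_t)$ rounded down to a multiple of $\zeta/(2K)$, and set
\begin{equation}\label{eq:small}
 \tilde\alpha_{t,i}=
 \begin{cases}
 a_{t,i}&\text{if }V_{t,i}^-\le q_{t,i}^-(a_{t,i}),\\
 0&\text{otherwise (the server is \emph{paused}).}
 \end{cases}
\end{equation}

\paragraph{Large servers.}
With $R_t=1-\sum_{i\notin J}a_{t,i}$, set
\begin{equation}\label{eq:large}
 \tilde\alpha_{t,j}=R_t\,\pi_j\Bigl(1+\frac{y_j-V_{s,j}^-}{\tau}\Bigr)
 \qquad(j\in J).
\end{equation}
These shares sum to $R_t$.

\medskip
We analyze the rules under the following hypothesis, which is verified by
induction in Theorem~\ref{thm:upper}:
\begin{equation}\label{eq:hyp}
 \bm V_t^-\le4B\one\quad\text{in every round }t .
\end{equation}
By \eqref{eq:close}, the inner products of $\bm x$ with $\vpi$, $\bm p$ and
$\val^*$ are all $1+O(\eta)$. So \eqref{eq:hyp} gives $y_j-V_{s,j}^-=O(B)$. By
\eqref{eq:param} the shares \eqref{eq:large} are then nonnegative, and
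$\val_t\in\Delta(K)$.

\begin{lemma}\label{lem:small}
Assume \eqref{eq:hyp}. In epoch $k\ge1$ the following hold.
\begin{enumerate}
\item $R_t=b+O(\sigma)$. If $\vbe\le\bm u_t(M_t)$, then $R_t\le b-\zeta/2$.
\item A small server that is not paused in round $t$ has $V_{t,i}\le M_t+1$.
\item The total overhead on each server is $O(\eta_kB)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\bm u_t(M_t)\le\bar{\bm u}$ and $\norm{\bm u_t(M_t)}_1\ge1$. So
$\bm u_t(M_t)$, like $\vbe$, is within $\sigma$ of $\bar{\bm u}$ in
$L_1$-norm. Rounding loses at most $\zeta/2$ in total, and
$1-\vbe(J^c)=b-\zeta$. This proves the first claim. The second follows from
$q_{t,i}^-(a_{t,i})\le M_t$.

For the third, note that $M_t$ is nondecreasing and takes $O(1/\eta)$ values.
While it is constant, $a_{t,i}$ is nonincreasing and takes at most
$2K\sigma/\zeta+2=O(K/\eta_k)$ values. Hence the small servers together have
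$O(K^2/\eta_k^2)$ maximal runs of rounds with constant $a_{t,i}$. Within a run,
the inequality in \eqref{eq:small} stays true once it is true, so the paused
rounds form an initial segment. A paused server has positive backlog and gets
no work. By \eqref{eq:hyp}, the release times in this segment therefore span
at most $4B$. By \eqref{eq:close} and \eqref{eq:work}, the overhead that the
segment causes on $j\in J$ is at most
\[
 \mu\pi_j\sum_tl_{t,j}\le2\mu\alpha_j^*\sum_tl_{t,j}\le10\mu B,
\]
where the sums range over the segment. The total is
$O(K^2\mu B/\eta_k^2)=O(\eta_kB)$. \qed
\end{proof}

We track the excess over the comparator and its mean,
\[
 \bm e=(\bm V-\bm q(\vbe))_+,\qquad S=\ip{\bm p}{\bm e}.
\]
We will show that, up to $O(\eta B)$, they stay below
\[
 E=(\rho-1)A+\delta B\qquad\text{and}\qquad\bar o=\ip{\val^*}{\bm o},
\]
respectively. Neither threshold depends on the epoch.

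\begin{lemma}\label{lem:block}
Assume \eqref{eq:hyp}. Let $\bm e,S$ be taken just before a block of epoch
$k\ge1$. Let $\bm e',S'$ be taken just after any of its rounds, or just before
the round that follows it. Then, for $j\in J$,
\begin{align*}
 S'&\le\max\{S,\ \bar o+O(\eta B)\}+O(\eta_kB),\\
 e_j'&\le\max\{e_j,\ E+3(S-\bar o)_++O(\eta B)\}+O(\eta_kB).
\end{align*}
If $\bm e',S'$ are taken just before the next block of the same epoch, both
bounds hold without the final term $O(\eta_kB)$.
\end{lemma}
\begin{proof}
Let $s$ be the first round of the block, write $\bm V=\bm V_s^-$, and let $R$
be the largest $R_t$ in the block. For $j\in J$ define $d_j$ by
\[
 1+d_j=\frac Rb\cdot\frac{\pi_j}{p_j}\Bigl(1+\frac{y_j-V_j}\tau\Bigr).
\]
Then $\tilde\alpha_{t,j}\le(1+d_j)\beta_j$ throughout the block. By
\eqref{eq:close}, Lemma~\ref{lem:small}, $\tau\sigma/\mu=\eta_kB$ and
$\ip\vpi{\bm y-\bm V}=0$,
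\begin{equation}\label{eq:d}
 \tau d_j=y_j-V_j+O(\eta_kB),\qquad \sum_{j\in J}p_jd_j=\frac Rb-1 .
\end{equation}
In particular $d_j=O(B/\tau)$. Put $f_j=(e_j+\tau d_j)_+$. After a round of the
block with release time $r_s+\theta\tau$, Lemma~\ref{lem:drift} and convexity
give
\begin{equation}\label{eq:interp}
 e_j'\le(1-\theta)e_j+\theta f_j+O(B^2/\tau).
\end{equation}
The bound persists until the next round. If that round starts another block
of the same epoch, we may take $\theta=1$, by inserting a task with zero loads
at time $r_s+\tau$ for the purpose of the analysis.

To estimate $f_j$, let $\bm z=\min\{\bm V,\bm q_s^-(\vbe)\}$. Then
$\bm V=\bm e+\bm z$ and $\bm z\in[0,A+2\eta B]^K$. By \eqref{eq:close},
\begin{equation}\label{eq:m}
 m=S+\ip{\val^*}{\bm z}+O(\eta B).
\end{equation}
Put $h_j=o_j+x_j\ip{\val^*}{\bm z}-z_j$. From \eqref{eq:target}, \eqref{eq:d}
and \eqref{eq:m} we obtain
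\begin{equation}\label{eq:f}
 e_j+\tau d_j=y_j-z_j+O(\eta B)=h_j+x_j(S-\bar o)+O(\eta B).
\end{equation}
Moreover,
\begin{equation}\label{eq:h}
 \delta B-O(\eta B)\le h_j\le E+O(\eta B),\qquad
 \ip{\bm p}{\bm h}=\bar o+O(\eta B).
\end{equation}
The bounds on $h_j$ are immediate in Version~II. In Version~I they follow from
\eqref{eq:proj1}, after truncating $\bm z$ at $B$ and using
$\norm{\bm w-\val^*}_1=O(\eta)$. The identity follows from \eqref{eq:close}
and $\ip{\bm p}{\bm x}=1+O(\eta)$.

Since $0\le x_j\le3$, we get $f_j\le E+3(S-\bar o)_++O(\eta B)$. Together with
\eqref{eq:interp} and $B^2/\tau\le\eta_kB$, this proves both claims about
$e_j'$. For $S'$ we distinguish two cases.

\emph{Case $S<\bar o$.} For $C_0$ large enough, $h_j\ge0$. So \eqref{eq:f}
gives $f_j\le h_j+O(\eta B)$, and $\sum_jp_jf_j\le\bar o+O(\eta B)$. Both claims
follow from \eqref{eq:interp}.

\emph{Case $S\ge\bar o$.} For $C_0$ large enough, \eqref{eq:f} and \eqref{eq:h}
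give $e_j+\tau d_j\ge0$ for all $j\in J$. We also have $\vbe\le\bm u_t(M_t)$
throughout the block. If $M_t=B$, this follows from Lemma~\ref{lem:pad}.
Otherwise we are in Version~II, and \eqref{eq:m} gives
\[
 M_t\ge m\ge F^*+\delta B-O(\eta B)\ge F^*+2\eta B,
\]
which bounds the backlogs of $\vbe$ by Lemma~\ref{lem:pad}. Hence
$R\le b-\zeta/2$ by Lemma~\ref{lem:small}, and \eqref{eq:d} yields
\[
 \sum_{j\in J}p_jf_j=S+\tau(R/b-1)\le S-\tau\zeta/4 .
\]
So $S'\le S-\theta\tau\zeta/4+O(B^2/\tau)$. This is always at most
$S+O(\eta_kB)$. For $\theta=1$ it is at most $S$, by the last identity in
\eqref{eq:param} and the choice of $\bar\eta$. \qed
\end{proof}

\subsection{Combining the epochs}
Algorithm~\ref{alg:main} collects the rules. By Lemma~\ref{lem:block}, errors
accumulate once per epoch rather than once per block, so they form a geometric
series.

\begin{algorithm}
\caption{Horizon-free online load balancing}\label{alg:main}
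\begin{algorithmic}
\REQUIRE Parameters $B$ and $\eta$, and a choice of Version I or II.
\FOR{$t=1,2,\dots$}
\STATE Observe $r_t$. Compute $\bm u_t(B)$ and the current epoch $k$.
\IF{$k=0$}
\STATE Choose $\val_t=\tilde\val_t$ by \eqref{eq:soft} with $\kappa=\zeta_0$.
\ELSE
\STATE If an epoch starts, compute $J$ and $\vpi$.
\STATE If a block starts, compute $m$ and $\bm y$ by \eqref{eq:target}.
\STATE Compute $M_t$, and choose $\val_t$ by \eqref{eq:small},
\eqref{eq:large} and \eqref{eq:play}.
\ENDIF
\STATE Play $\val_t$, observe $\bm l_t$, and update $\bm V$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under \eqref{eq:assume} and for
every $T$, Algorithm~\ref{alg:main} achieves
\begin{align*}
 F&\le(3-2/K)B+C\eta B&&\text{in Version I},\\
 F&\le3F^*+C\eta B&&\text{in Version II}.
\end{align*}
\end{theorem}
\begin{proof}
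First assume \eqref{eq:hyp}. Let $\bm e^*=(\bm V-\bm q(\val^*))_+$ and
$S^*=\ip{\val^*}{\bm e^*}$. By \eqref{eq:epoch0}, during epoch $0$ and up to
the round that follows it,
\[
 \norm{\bm e^*}_\infty\le E+O(\eta B),\qquad S^*\le\bar o+O(\eta B).
\]
The first bound uses $F^*\le E$. The second uses $F^*\le\bar o$ in Version~II,
and \eqref{eq:proj2} with $\bm z=\bm q_t(\val^*)$ in Version~I.

Consider the moments just before the first round of an epoch $k\ge1$ and just
before the round that follows the epoch. At both, Lemma~\ref{lem:pad},
\eqref{eq:close} and \eqref{eq:hyp} give
\begin{equation}\label{eq:switch}
 \norm{\bm e-\bm e^*}_\infty+|S-S^*|=O(\eta_kB).
\end{equation}
Apply Lemma~\ref{lem:block} to each block in turn. For a suitable absolute
constant $C_1$, the quantity $\max\{S^*,\bar o+C_1\eta B\}$ increases by at
most $O(\eta_kB)$ over epoch $k$. As $\sum_{k\ge1}\eta_k=\eta$, it follows that
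$S\le\bar o+O(\eta B)$ at the start of every block.

Next, $M_t+1\le E+O(\eta B)$. In Version~I this holds because $B\le E$. In
Version~II, \eqref{eq:m} shows that every level satisfies
$m\le\bar o+F^*+O(\eta B)=E+O(\eta B)$, and $\norm{\bm u_t(F^*)}_1\ge1$. By
Lemma~\ref{lem:small}, in each round a small server therefore either does not
increase its excess, or ends with excess at most $E+O(\eta B)$. For large
servers we use the second bound of Lemma~\ref{lem:block}. With
\eqref{eq:switch}, we see that for a suitable absolute constant $C_2$ the
quantity $\max\{\norm{\bm e^*}_\infty,E+C_2\eta B\}$ never rises more than
$O(\eta_kB)$ above its value at the start of epoch $k$, up to the end of that
epoch. Summing over $k$, and using $\bm q(\val^*)\le A\one$, we get
\begin{equation}\label{eq:V}
 \norm{\bm V_t}_\infty\le A+E+O(\eta B)=\rho A+\delta B+O(\eta B)
 \qquad\text{for all }t .
\end{equation}

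For $\bar\eta$ small enough the right side is at most $4B$. Now \eqref{eq:hyp}
follows by induction on $T$. It is trivial for $T=1$. Every prefix of an
instance satisfies \eqref{eq:assume}, so \eqref{eq:V} for the first $T-1$
rounds gives \eqref{eq:hyp} for $T$ rounds.

Finally, $Q_{t,i}$ exceeds $V_{t,i}$ by at most the total overhead on server
$i$. By Lemma~\ref{lem:small} this is $\sum_kO(\eta_kB)=O(\eta B)$. \qed
\end{proof}

\begin{corollary}\label{cor:known}
For every $B>0$ there is a deterministic algorithm that achieves
\[
 F\le(3-2/K)B+O(K^{1/3}B^{11/12}+K^4)
\]
on all instances with $F^*\le B$.
\end{corollary}
\begin{proof}
Run Version~I with $B'=\max\{B+1,K^4\bar\eta^{-12}\}$ in place of $B$, and with
$\eta=(K^4/B')^{1/12}$. \qed
\end{proof}

To remove the knowledge of $B$ we use the standard idea of doubling with a
random offset. Since the cost is convex, we can average over the offsets.

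\begin{corollary}\label{cor:unknown}
For every $\varepsilon\in(0,1]$ there is a deterministic algorithm that
achieves $F\le(3+\varepsilon)F^*+2^{O(1/\varepsilon)}K^4$ on all instances.
\end{corollary}
\begin{proof}
Let $N=\lceil16/\varepsilon\rceil$,
$\eta=\min\{\bar\eta,\varepsilon2^{-N}/(4C)\}$ and $B_n=2^nK^4\eta^{-12}$ for
$n\ge0$. Let $F_t^*$ be the optimum for the first $t$ tasks, with $F_0^*=0$.
Then $F_{t-1}^*\le F_t^*\le F_{t-1}^*+1$. We play the average of $N$ copies of
Version~II. In round $t$, copy $j\in\{0,\dots,N-1\}$ uses the least $B_n$ with
$n\equiv j\pmod N$ and $B_n>F_{t-1}^*+1$. Whenever this value changes, the copy
starts a new stage and treats the coming tasks as a fresh instance.

By \eqref{eq:lindley}, the optimum of a stage with parameter $B_n$ is at most
$F^*$ and less than $B_n$. So the stage costs at most
$3\min\{F^*,B_n\}+C\eta B_n$. By subadditivity, a copy costs at most the sum
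over its stages. By convexity, $F$ is at most the average cost of the copies.

Let $n^*$ be the least $n$ with $B_n>F^*+1$, so that $B_{n^*}\le2F^*+2+B_0$.
Each copy has at most one stage with $n\ge n^*$, and that stage has $n<n^*+N$.
Each $n<n^*$ is used by at most one copy, at cost at most $4B_n$. Hence
\[
 F\le3F^*+\Bigl(C\eta2^N+\frac4N\Bigr)B_{n^*}
 \le3F^*+\frac\varepsilon2(2F^*+2+B_0).
\]
Since $B_0=2^{O(1/\varepsilon)}K^4$, the claim follows. \qed
\end{proof}

\section{Lower bounds for $L_\infty$-norm and general norms}
In this section costs are measured in a normalized monotone norm
$\norm\cdot$.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $B>0$. Suppose that an algorithm, which may be randomized and
may know $B$ and $T$, has expected cost at most $D<\infty$ on every instance
of any length with $F^*\le B$. Then $D\ge\norm\one B$. For $L_\infty$-norm,
\[
 D\ge(3-2/K)B .
\]
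\end{theorem}

We may assume that the algorithm is deterministic: by convexity, playing the
expected allocation does not increase the cost. We may also assume that it
does not know $T$. Indeed, the maps from finite histories to $\Delta(K)$ form a
compact space in the product topology. Those that meet the guarantee on
instances of length at most $T$ form a closed set, which is nonempty because
shorter instances can be padded with zero loads. These sets are nested, so
they have a common element.

The idea is to stop at a history where the learner has fallen behind almost as
far as it ever will. From there it cannot afford to react to short-term events.
The environment, however, can still hide the backlogs of the fixed allocation.

Fix $\varepsilon\in(0,1/4]$ and $c=\min\{1,\varepsilon B\}/(4K)$, and let
$r_t=ct$. A \emph{position} is a pair $(h,\val)$, where $h$ is a finite
sequence of loads and $\val\in\Delta(K)$ satisfies
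$|K\alpha_i-1|<\varepsilon$ for all $i$. Let $\bm Q$ and $\bm q$ be the
backlogs of the algorithm and of $\val$ just before the round that follows
$h$. The position is \emph{safe} if $\val$ has cost less than $B$ on $h$ and
$\norm{\bm q+c\one}<B$. Its \emph{lag} is
\[
 \Lambda=\ip\val{\bm Q-\bm q}.
\]
Positions with empty $h$ are safe, and $\norm{\bm Q}\le D$ in every safe
position. So the supremum $\Lambda^*$ of the lag over safe positions is finite.
The \emph{deficit} of a safe position is $\Lambda^*-\Lambda\ge0$.

To \emph{feed} $\bm g\in[0,2c]^K$ means to append the loads
$l_i=g_i/\alpha_i$, which lie in $[0,1]$. The allocation $\val$ then receives
work $\bm g$. If the algorithm plays $\bm a$, the $\val$-weighted mean of its
work is $\ip{\bm a}{\bm g}$. Put
\[
 B'=(1-\varepsilon)B,\qquad Z=\{\bm z\ge\bm0:\norm{\bm z}\le B'\},
\]
and note that $\norm{2c\one}\le\varepsilon B/2$.

\subsection{Hiding the backlogs of the fixed allocation}
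In the next lemma the history depends on $\bm z$ only through its mean $s$.

\begin{lemma}\label{lem:hide}
Let $(h,\val)$ be safe with lag $\Lambda$, let $\bm z\in Z$, and put
$s=\ip\val{\bm z}$. For large $n$, obtain $h_n$ from $h$ by feeding
$(c+(s-\ip\val{\bm q})/n)\one$ for $n$ rounds. Then the backlog $\bm Q^n$ of
the algorithm after $h_n$ satisfies $\ip\val{\bm Q^n}\ge\Lambda+s$. Moreover,
there are $\val^n\to\val$ such that $(h_n,\val^n)$ is safe for large $n$, the
backlog of $\val^n$ in this position is $\bm z+o(1)$, and the lag is at least
$\Lambda-o(1)$.
\end{lemma}
\begin{proof}
Whatever the algorithm plays, each new round adds $c+(s-\ip\val{\bm q})/n$ to
$\ip\val{\bm Q}$, and the following gap removes at most $c$. This proves the
first claim. Define
\[
 \alpha_i^n=\alpha_i\,\frac{c+(z_i-q_i)/n}{c+(s-\ip\val{\bm q})/n}.
\]
These numbers sum to one and $\val^n\to\val$, so $(h_n,\val^n)$ is a position
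for large $n$. On the fixed prefix $h$, the backlogs of $\val^n$ converge to
those of $\val$. In each new round, $\val^n$ receives work
$c\one+(\bm z-\bm q)/n$. The positive part is nonexpansive, so after $v$ new
rounds and gaps its backlog is $\bm q+(v/n)(\bm z-\bm q)+o(1)$, uniformly in
$0\le v\le n$. Safety follows because
$\max\{\norm{\bm q+c\one},\norm{\bm z+c\one}\}<B$. Hence $\norm{\bm Q^n}\le D$,
and the lag is $\ip\val{\bm Q^n-\bm z}+o(1)\ge\Lambda-o(1)$. \qed
\end{proof}

\subsection{Rigidity at small deficit}
\begin{lemma}\label{lem:rigid}
For every $\gamma>0$ there is $\gamma'>0$ with the following property. Suppose
that a safe position has deficit less than $\gamma'$, and that
$\norm{\bm q-\bm z}<\gamma'$ for some $\bm z\in Z$. Then for every
$\bm z'\in Z$ and every $i$,
\[
 -\gamma\le Q_i+z_i'-z_i\le D+\gamma .
\]
\end{lemma}
\begin{proof}
Take $\gamma'<\varepsilon B/2$ and $n=\lceil B/c\rceil$. Feed
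$\bm g=c\one+(\bm z'-\bm q)/n\in[0,2c]^K$ for $n$ rounds. The backlog of $\val$
moves along the segment from $\bm q$ to $\bm z'$, with no idle time, and its
norm stays below $B'+\gamma'$. So all the positions visited are safe. Feeding
$c\one+c\one_i$ at any of them also leads to a safe position.

Consider one of the visited positions. Let $\xi$ be its deficit, and suppose
that the algorithm plays $\val+\bm v$ there, so that $\ip{\bm v}\one=0$. Let
$\bm g'$ be $\bm g$ or one of the vectors $c\one+c\one_i$. Feeding $\bm g'$
changes $\bm Q-\bm q$ by $\bm v\odot\bm l+\bm I$, where $\bm I\ge\bm0$ is the
idle time of the algorithm's servers in the following gap. The lag changes by
$\ip{\bm v}{\bm g'}+\ip\val{\bm I}$, and this is at most $\xi$ by the
definition of $\Lambda^*$.

Taking $\bm g'=c\one+c\one_i$ gives $cv_i\le\xi$ for every $i$. Therefore
\[
 \norm{\bm v}_1\le2K\xi/c,\qquad
 |\ip{\bm v}{\bm g}|=|\ip{\bm v}{\bm g-c\one}|\le2K\xi .
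\]
Taking $\bm g'=\bm g$, we see that $\ip\val{\bm I}$ and the next deficit are
both at most $(2K+1)\xi$. So all deficits along the path are at most
$(2K+1)^n\gamma'$. As $\alpha_i\ge1/(2K)$, the total change of $\bm Q-\bm q$ is
at most $\gamma'$ times a number that depends only on $K$, $c$ and $n$.

For $\gamma'$ small enough, the final backlog of the algorithm is thus within
$\gamma$ of $\bm Q+\bm z'-\bm z$ in every coordinate. It lies in $[0,D]^K$,
because the final position is safe. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $\gamma\in(0,B/4)$, and take $\gamma'\le\gamma$ from Lemma~\ref{lem:rigid}.
Choose a safe position $(h,\val)$ with deficit less than $\gamma'$. We continue
it in two ways.

First let $s=B'\min_j\alpha_j\le B/K$ and $\bm z^i=(s/\alpha_i)\one_i$ for
$i=1,\dots,K$. These vectors lie in $Z$ and have the same mean $s$. For large
$n$, Lemma~\ref{lem:hide} gives $K$ safe positions with a common history, and
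hence a common $\bm Q^n$. The $i$-th of them satisfies the hypothesis of
Lemma~\ref{lem:rigid} with $\bm z=\bm z^i$. Taking $\bm z'=\bm0$ yields
\[
 Q_i^n\ge\frac s{\alpha_i}-\gamma
 \ge\frac{(1-\varepsilon)^2}{1+\varepsilon}B-\gamma
 \ge(1-3\varepsilon)B-\gamma\qquad\text{for every }i .
\]
So $D\ge((1-3\varepsilon)B-\gamma)\norm\one$. Letting $\gamma\to0$ and then
$\varepsilon\to0$ proves $D\ge\norm\one B$. The lags of these positions are
$\ip\val{\bm Q^n}-s+o(1)$, so we also obtain
\begin{equation}\label{eq:lag}
 \Lambda^*\ge(1-3\varepsilon-1/K)B-\gamma .
\end{equation}

Now let the norm be $L_\infty$-norm. Put $s=B'(1-\max_j\alpha_j)$ and
$\bm z^i=\frac{s}{1-\alpha_i}(\one-\one_i)$. Again these vectors lie in $Z$ and
have mean $s$, and for large $n$ Lemma~\ref{lem:rigid} applies to all $K$
positions given by Lemma~\ref{lem:hide}. Since
$\ip\val{\bm Q^n}\ge\Lambda^*-\gamma+s$, some server $i$ has
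$Q_i^n\ge\Lambda^*-\gamma+s$. Apply Lemma~\ref{lem:rigid} with
$\bm z=\bm z^i$, whose $i$-th coordinate is zero, and with $\bm z'=B'\one$.
This gives
\[
 D\ge\Lambda^*+s+B'-2\gamma .
\]
Insert \eqref{eq:lag} and $s\ge B'(1-(1+\varepsilon)/K)$. Letting $\gamma\to0$
and then $\varepsilon\to0$, we conclude that
\[
 D\ge(1-1/K)B+(1-1/K)B+B=(3-2/K)B .
\]
This completes the proof. \qed

\begin{corollary}\label{cor:norms}
For $L_\infty$-norm, the infimum of the achievable horizon-free ratios lies in
$[3-2/K,\,3]$. For every normalized monotone norm it lies in
$[\norm\one,\,3\norm\one]$, and the algorithm of Corollary~\ref{cor:unknown}
has ratio $(3+\varepsilon)\norm\one$ for all these norms simultaneously.
\end{corollary}
\begin{proof}
A guarantee $F\le\rho F^*+c_0$ allows $D=\rho B+c_0$ in
Theorem~\ref{thm:lower}, and we let $B\to\infty$. The upper bounds follow from
Corollary~\ref{cor:unknown}, since
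$\norm{\bm Q_t}\le\norm\one\,\norm{\bm Q_t}_\infty$ and
$\norm{\bm q_t(\val)}_\infty\le\norm{\bm q_t(\val)}$. \qed
\end{proof}

\section{Conclusion}
We have shown that a learner who never sees the loads in advance can keep all
backlogs bounded forever, whenever a fixed allocation can. Given the bound $B$,
the optimal guarantee is $(3-2/K+o(1))B$ for every $K$, as $B\to\infty$.
Without it, $3$ is the optimal ratio uniformly in $K$. The same algorithm is
optimal within a constant factor for every normalized monotone norm.

Three questions remain. For fixed $K$ and unknown $B$, we have not closed the
gap between $3-2/K$ and $3$. We have not optimized the additive terms, and do
not know whether they must depend on $K$. Finally, the lower bound gives no
estimate of the length of its instances, so it is open how the optimal ratio
rises from $1$ to $3-2/K$ as $T$ grows relative to $B$.

\begin{thebibliography}{99}
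\bibitem{abfgk} Anand, S., Bringmann, K., Friedrich, T., Garg, N., Kumar, A.:
Minimizing maximum (weighted) flow-time on related and unrelated machines.
In: ICALP, pp. 13--24 (2013)
\bibitem{bc} Bansal, N., Cloostermans, B.: Minimizing maximum flow-time on
related machines. Theory of Computing \textbf{12}(14), 1--14 (2016)
\bibitem{bcm} Bender, M.A., Chakrabarti, S., Muthukrishnan, S.: Flow and
stretch metrics for scheduling continuous job streams. In: SODA (1998)
\bibitem{blatter} Blatter, J., Cheney, E.W.: Minimal projections on
hyperplanes in sequence spaces. Ann. Mat. Pura Appl. \textbf{101} (1974)
\bibitem{bohn} Bohnenblust, F.: Convex regions and projections in Minkowski
spaces. Ann. of Math. \textbf{39} (1938)
\bibitem{bkrsw} Borodin, A., Kleinberg, J., Raghavan, P., Sudan, M.,
Williamson, D.P.: Adversarial queuing theory. J. ACM \textbf{48} (2001)
\bibitem{ekmm} Even-Dar, E., Kleinberg, R., Mannor, S., Mansour, Y.: Online
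learning for global cost functions. In: COLT (2009)
\bibitem{emm} Even-Dar, E., Mannor, S., Mansour, Y.: Learning with global cost
in stochastic environments. In: COLT (2010)
\bibitem{hgh} Huang, J., Golubchik, L., Huang, L.: Queue scheduling with
adversarial bandit learning. arXiv:2303.01745 (2023)
\bibitem{ks} Krishnakumar, G., Sinha, A.: Minimizing queue length regret for
arbitrarily varying channels. arXiv preprint (2025)
\bibitem{kwon} Kwon, J.: Refined approachability algorithms and application to
regret minimization with global costs. arXiv:2009.03831 (2020)
\bibitem{lm} Liang, Q., Modiano, E.: Minimizing queue length regret under
adversarial network models. Proc. ACM Meas. Anal. Comput. Syst. \textbf{2}
(2018)
\bibitem{lindley} Lindley, D.V.: The theory of queues with a single server.
Proc. Cambridge Philos. Soc. \textbf{48} (1952)
\bibitem{lht} Liu, Y., Hatano, K., Takimoto, E.: Improved algorithms for online
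load balancing. In: SOFSEM (2021). Preprint on arXiv, July 2020
\bibitem{rst} Rakhlin, A., Sridharan, K., Tewari, A.: Online learning: beyond
regret. In: COLT (2011)
\bibitem{wx} Walton, N., Xu, K.: Learning and information in stochastic
networks and queues. arXiv:2105.08769 (2021)
\end{thebibliography}

\end{document}
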